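# A Sharp Threshold Between Fast Convergence and PPAD-Hardness in Crowdsourced Edge Caching on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Crowd-MECS model of Jiang et al., a content provider (CP) pays a share $\eta$ of the content price $p$ to edge devices (EDs) that cache and deliver its content. The EDs' equilibrium is known to be unique when every ED can reach every other. We place this non-atomic game on an arbitrary network, where each request goes to one uniformly random reachable caching ED and overflow goes to the cloud. For the original uniform types, with transmission cost $s$ and serving capacity $B\ge1$, we prove that the equilibrium is unique on every network if and only if

$$(\eta p-s)(4B+1-p-s)\le 4 .$$

Strictly below this threshold, local learning with a small step size converges geometrically. Above it, there can be exponentially many equilibria, and finding one to a sufficiently small constant accuracy is PPAD-hard, even on symmetric networks of bounded degree. The same transition holds for a nonparametric class of type distributions. For many contents that share limited storage, with a few seed caches and uncapped payments, we show that the critical sensitivity of demand is $4/d$. Here $d$ is the largest number of contents changed along an edge of the storage polytope. If storage and paid capacity are both limited, hardness occurs even at zero sensitivity.

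## I. Introduction

### A. Background and Motivation

Crowdsourced caching lets a CP recruit its own customers as servers. Jiang et al. [1] model this as a two-stage game. The CP first announces a revenue sharing ratio. Each ED then becomes an *agent* who caches and serves, a *requester* who only downloads, or an *alien* who stays out. Their central theorem says that the second stage has exactly one equilibrium. This is what allows the CP to predict the effect of its incentive and optimize it.

That theorem concerns one content and one fully connected population. Real devices reach only some of their peers and store only some contents, and [1] lists both extensions as open. Geography introduces a new feedback. An ED that becomes an agent also stops being a customer of the agents around her. Some of them then revert to requesting, which attracts new agents further away.

Later work has not determined when this feedback destroys predictability. Li et al. [2] add several contents and mobility, but every pair of EDs meets with the same probability. Sedghani et al. [3] obtain a potential game among competing CPs when storage is slack, and use simulation when it binds. Ma et al. [4] study selfish caching on graphs in a different game, driven by routing costs. For general network games, uniqueness is usually obtained from spectral conditions on the network [5], [6]. PPAD-hardness is known for directed public goods games and threshold games [7], [8], and degree thresholds for hardness were recently found in network Cournot competition [9]. None of these results tells a CP which incentives are safe on a network that it does not know.

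### B. Solution and Contribution

We answer this question with matching positive and negative results.

- *Exact Threshold in the Original Model:* For uniform types and $B\ge1$, we give the critical ratio $\eta_c$ in closed form. Uniqueness holds on all networks exactly when $\eta\le\eta_c$. For $\eta<\eta_c$, the EDs learn an $\varepsilon$-equilibrium in $O(\log(N/\varepsilon))$ rounds on any bounded-degree network of $N$ equally populated locations. For every $\eta>\eta_c$, the same task is PPAD-hard for some constant degree and some constant $\varepsilon$ (Theorem 2).

- *General Types:* One index $\chi$ of the type distribution controls the transition. The condition $\chi<4$ gives uniqueness and convergence, even for correlated and location-dependent types. The condition $\chi>4$ gives hardness for every fixed distribution whose cost is independent of the valuation and has a bounded, positive, nondecreasing density on an interval $[0,\bar c]$ (Theorem 1).

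- *Limited Storage:* With seed caches, uncapped payments and location-dependent types, the critical sensitivity is $4/d$ for every storage constraint. It equals $2$ when equal-sized contents compete for cache slots (Theorem 3). With a finite cap, two contents and one slot are already hard at sensitivity zero (Theorem 4).

The picture resembles the hard-core model, where the uniqueness threshold is also the computational threshold [10], [11], although the proofs are unrelated. Our positive results use the monotonicity method of Rosen [12] and a Bregman Lyapunov function, as in discounted mirror descent [13]. Our reductions start from Pure-Circuit [8]. Chen et al. [14] earlier turned a local failure of monotonicity into PPAD-hardness for exchange markets, and Harks and Timmermans [15] linked exchange properties to uniqueness in congestion games. The new ingredients are an inequality in which the network cancels, and an amplifier that works as soon as the resulting bound fails.

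Sections II and III set up the model and the game. Section IV establishes the transition, Section V treats storage, and Section VI returns to the CP's decision. Section VII concludes, and the appendices contain the proofs.

## II. System Model

### A. Network Model

There are $N$ locations. Location $v$ holds a mass $m_v>0$ of infinitesimal EDs. A requester at $u$ can reach a fraction $a_{uv}\in[0,1]$ of the EDs at $v$, and $a_{uu}=1$. If $a_{uv}>0$, we call $u\to v$ a *link* of weight $a_{uv}$.

The *degree* is the largest number of nonzero entries in a row or column of $(a_{uv})$. A network is *plain* if $a_{uv}=a_{vu}$ for all $u,v$ and all masses equal $1$. The model of [1] is the case $N=1$.

### B. CP Model

The CP charges $p$ for the content and pays an agent $\eta p$ per delivery. Uploading and downloading each cost $s$. An agent serves at most $B\ge1$ requests. Her margin per delivery and her largest possible benefit are

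$$\rho=\eta p-s>0,\qquad \beta=\rho B .$$

Each request is pushed to one reachable agent, chosen uniformly at random. Requests beyond that agent's capacity go to the cloud, with no second attempt.

### C. ED Model

An ED has a valuation $w$ and a caching cost $c\ge0$, drawn from a distribution that may depend on her location. Let $\Psi$ be the *sharing benefit* that an agent earns there. As in [1], the ED's payoff is $w-p-s-c+\Psi$ as an agent, $w-p-s$ as a requester, and $0$ as an alien.

By *uniform types* we mean the setting of [1]: $(w,c)$ is uniform on $[0,1]^2$ at every location, $p+s<1$, and $s/p<\eta\le1$.

## III. Game Formulation

### A. Market Shares and Sharing Benefit

At benefit $x$, the fractions of agents and requesters at $v$ are

$$A_v(x)=\Pr[c+(p+s-w)_+<x],\qquad R_v(x)=\Pr[w>p+s,\ c\ge x]. \tag{1}$$

We assume that these *responses* are Lipschitz, that $A_v(x)>0$ for $x>0$, and that $R_v(0)>0$.

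Given a benefit vector $\Psi$, the agent mass reachable from $u$ and the load offered to an agent at $v$ are

$$n_u=\sum_v a_{uv}m_vA_v(\Psi_v),\qquad \ell_v(\Psi)=\sum_{u:\,a_{uv}>0}\frac{a_{uv}m_uR_u(\Psi_u)}{n_u}. \tag{2}$$

The realized benefit is

$$T_v(\Psi)=\rho\min\{B,\ell_v(\Psi)\}. \tag{3}$$

If $n_u=0$, then $\Psi_u=0$ and $R_u>0$, and we read the corresponding terms as $+\infty$. This makes $T$ a continuous self-map of $[0,\beta]^N$.

### B. Equilibrium and Evolution

**Definition 1 (EDs' Equilibrium).** A vector $\Psi\in[0,\beta]^N$ is an *$\varepsilon$-equilibrium* if $\|T(\Psi)-\Psi\|_\infty\le\varepsilon$, and an *equilibrium* if $T(\Psi)=\Psi$.

An equilibrium exists by Brouwer's theorem. To describe how the market evolves, let the EDs at each location keep a running average of the value of the requests offered to an agent. They choose their roles using the forecast $\Psi(t)=\min\{x(t),\beta\}$, where

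$$x(t+1)=(1-h)x(t)+hF(x(t)),\qquad F(x)=\rho\,\ell(\min\{x,\beta\}). \tag{4}$$

This rule uses only local observations. Fixed points of $F$ correspond one-to-one to equilibria.

**Definition 2.** A class of markets is *stable* if each of its markets has exactly one equilibrium and, from each positive starting point, (4) converges to it geometrically for all sufficiently small $h>0$.

The class is *intractable* if there are constants $\Delta$ and $\varepsilon>0$ with the following two properties on plain networks of degree at most $\Delta$. Some of its markets have $2^{\Omega(N)}$ equilibria, and finding an $\varepsilon$-equilibrium is PPAD-hard.

Each of our reductions uses finitely many fixed type distributions. Its output is a network with rational weights whose locations are labeled by these distributions.

## IV. EDs' Equilibrium Analysis in Stage II

### A. Convergence Analysis

We state the first two propositions for $K$ contents, because Section V needs them. Thus $x_v\in\mathbb R^K$, the responses take values in $[0,1]^K$, loads are computed by (2) for each content, and $F_{vk}=\rho_k\ell_{vk}$. We write $\langle y,z\rangle=\sum_vm_v\,y_v\cdot z_v$, with norm $\|\cdot\|$.

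**Proposition 1.** *On every network, for all $x,x'$ at which the reachable agent masses are positive,*

$$\langle A(x)-A(x'),F(x)-F(x')\rangle\le\sum_{u,k}m_u\rho_k\Big(\sqrt{R_{uk}(x_u)}-\sqrt{R_{uk}(x'_u)}\Big)^2. \tag{5}$$

The proof is in Appendix A. The link weights do not appear on the right side of (5). A condition on each location separately therefore controls the whole network.

**Proposition 2.** *Let $F$ map a compact box $X$ into itself, with $A_{vk}\ge\alpha>0$ on $X$. Let each $A_v$ be the $\Lambda$-Lipschitz gradient of a convex function on $\mathbb R^K$. Suppose that for some $\kappa\in(0,1]$, all $v$ and all $x,x'\in X$,*

$$\sum_k\rho_k\Big(\sqrt{R_{vk}(x_v)}-\sqrt{R_{vk}(x_v')}\Big)^2\le(1-\kappa)\big(A_v(x_v)-A_v(x'_v)\big)\cdot(x_v-x'_v). \tag{6}$$

*Then $F$ has a unique fixed point $x^*$ in $X$. There are $h_0,C>0$ such that, for $0<h\le h_0$ and $x,x(0)\in X$,*

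$$\|x(t)-x^*\|^2\le C(1-\kappa h/2)^t\|x(0)-x^*\|^2,\qquad \|x-x^*\|\le C\|F(x)-x\|. \tag{7}$$

*The constants depend only on $\kappa,\alpha,\Lambda$, the margins, the degree and the largest ratio of two masses.*

The proof is in Appendix B. For one content, the quantity that governs (6) is the *feedback index*

$$\chi=\max_v\ \operatorname*{ess\,sup}_{0<x<\beta}\ \frac{\rho\,R_v'(x)^2}{R_v(x)A_v'(x)}. \tag{8}$$

We take $0/0=0$, and set $\chi=\infty$ if some $R_v(\beta)=0$. Every lost requester becomes an agent, so $A_v'\ge|R_v'|$. Hence $\chi$ is at most $\rho$ times the largest hazard rate of the caching cost among EDs with $w>p+s$.

### B. Hardness Analysis

We first build circuits in an auxiliary kind of network. A *blueprint* differs from a network in three ways:

- It has no self-links.
- A constant $b_u>0$, the *cloud weight*, is added to each $n_u$.
- Its locations have levels, and every link goes to a strictly higher level.

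**Definition 3 (Threshold Cell).** A *cell* is a fixed blueprint with a *source* at its lowest level, an *output* $o$ at its highest level, and a Lipschitz *signal* $y=y(\Psi_o)\in[-Y,1]$, where $Y\ge0$. Its cloud weights and its uniformly Lipschitz responses may depend continuously on a threshold $\theta\in[-Y-1,2]$.

Cells are wired by giving each source two additional links of weight $1/2$ to outputs. The two may coincide, in which case their weights add. Each output is read by at most two sources, and its distribution and signal may depend on the total weight with which it is read.

Let $\bar y$ be the mean of the two signals that a cell reads. We require that for some $\varepsilon>0$, in every $\varepsilon$-equilibrium of every wiring, each cell satisfies

$$\bar y\ge\theta+0.1\ \Rightarrow\ y\le0.1,\qquad \bar y\le\theta-0.1\ \Rightarrow\ y\ge0.9. \tag{9}$$

**Proposition 3.** *If cells can be built from one single-content type distribution, then the markets with that distribution at every location are intractable. In the model of Section V, cells give intractability of the markets whose locations carry the cells' distributions or consist of seeds only.*

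The proof is in Appendix C. Call a single-content distribution *admissible* if $w$ and $c$ are independent, $\Pr[w>p+s]>0$, and $c$ has a bounded nondecreasing density $g$ on an interval $[0,\bar c]$ with $g(0)>0$. The valuation is otherwise arbitrary.

**Proposition 4.** *Cells can be built from any admissible distribution with $\chi>4$.*

The proof is in Appendix D. To see the idea, let the requesters of one location be served by a second location with $1/\lambda$ times its mass. A small disturbance is passed on with some gain $\gamma$. With the best cloud weight, $\gamma^2/\lambda$ is one quarter of the ratio in (8). Thus, when $\chi>4$, mass times squared disturbance grows along a chain. A long chain can then drive a copy of itself, which is what a circuit needs.

### C. The Phase Transition

**Theorem 1 (General Types).**

*(a) The single-content markets with $\chi<4$ are stable.*

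*(b) Fix any admissible distribution and parameters with $\chi>4$. The markets with this distribution at every location are intractable.*

**Theorem 2 (Exact Threshold).** *Assume uniform types, and let*

$$\eta_c=\frac1p\left(s+\frac{4}{4B+1-p-s}\right). \tag{10}$$

*(a) The equilibrium is unique on every network if and only if $\eta\le\eta_c$.*

*(b) For fixed $\eta<\eta_c$, the markets are stable. On bounded-degree networks with equal masses, (4) with a suitable constant step and $x(0)\equiv\beta$ reaches an $\varepsilon$-equilibrium in $O(\log(N/\varepsilon))$ rounds.*

*(c) For fixed $\eta>\eta_c$, the markets are intractable.*

Both theorems are proved in Appendix E. The degree and accuracy in the hardness statements depend on the parameters, and we have not optimized them.

## V. Equilibrium Analysis with Limited Storage

Now there are $K$ contents, possibly owned by different CPs, with prices $p_k$ and margins $\rho_k>0$. An ED has valuations $w_k$, costs $c_k\in[0,\infty]$, and a family $\mathcal F$ of content sets that fit in her storage. The family is closed under subsets and contains all singletons. She caches a set $S\in\mathcal F$ maximizing

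$$\sum_{k\in S}\big(\Psi_k-c_k-(p_k+s-w_k)_+\big),$$

and requests each $k\notin S$ with $w_k>p_k+s$.

For each content and location, a positive fraction of the EDs are *seeds*, which always cache that content and request nothing. This fraction may be arbitrarily small. We assume that the resulting fractions $A_{vk}$ and $R_{vk}$ are Lipschitz on $\mathbb R^K$. Equations (2)–(4) apply to each content.

The *sensitivity* $\sigma$ is the least constant such that

$$-\rho_k\,\partial_kR_{vk}\le\sigma R_{vk}\quad\text{a.e. on }\mathbb R_+^K,\ \text{for all }v,k. \tag{11}$$

For example, suppose the costs are independent of each other and of the rest of the type. Then $\sigma$ is at most the largest margin times the largest hazard rate of a cost.

The *exchange number* $d(\mathcal F)$ is the largest $|S\triangle S'|$ such that $\mathbf 1_S$ and $\mathbf 1_{S'}$ span an edge of $\operatorname{conv}\{\mathbf 1_S:S\in\mathcal F\}$. It is $1$ for unlimited storage, and $2$ for a cache that holds any $j$ contents, where $1\le j<K$. If one large content fills a cache that could hold all $j$ remaining contents, it is $j+1$.

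**Theorem 3 (Storage Threshold).** *Let $B=\infty$.*

*(a) The markets in which all exchange numbers are at most $d$ and $\sigma<4/d$ are stable.*

*(b) Fix any family $\mathcal F$, a common margin, and any $\sigma_0>4/d(\mathcal F)$. The markets with storage family $\mathcal F$, location-dependent distributions and $\sigma\le\sigma_0$ are intractable.*

The proof is in Appendix F. The case $B=\infty$ also describes finite capacity when the CP credits an agent with $\rho_k$ for each request that she passes on to the cloud. Without this credit, no bound on the sensitivity is enough.

**Theorem 4 (Storage and Capacity Together).** *Fix a finite $B\ge1$ and a common margin. The markets with two contents, one cache slot per ED, location-dependent distributions and $\sigma=0$ are intractable.*

The proof is in Appendix G. An agent at capacity still takes requests away from her competitors, but does not feel their response. Her choice between contents turns this one-way influence into a switch.

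## VI. CP's Profit Maximization in Stage I

Return to one content with uniform types, and let $s_{\rm cd}$ be the cost of a cloud delivery. An agent at $v$ serves $\Psi_v/\rho$ requests in equilibrium. The profit function of [1] therefore becomes

$$\mathcal V(\eta)=\sum_vm_v\Big[(p-s_{\rm cd})(A_v+R_v)+(s_{\rm cd}-\eta p)A_v\Psi_v/\rho\Big]. \tag{12}$$

**Proposition 5.** *Fix a degree bound and a compact interval $I$ of feasible ratios inside $(s/p,\eta_c)$. On networks with unit masses, $\mathcal V/N$ is Lipschitz on $I$, uniformly in the network. It can be maximized over $I$ to additive error $\varepsilon$ in $O(N\varepsilon^{-1}\log(N/\varepsilon))$ arithmetic operations.*

The proof is in Appendix H. The table evaluates (10) at $s=0.1$.

| $(p,B)$ | $(0.5,1)$ | $(0.5,2)$ | $(0.6,2)$ | $(0.5,4)$ | $(0.5,10)$ |
|---|---|---|---|---|---|
| $\eta_c$ | 2.018 | 1.152 | 0.970 | 0.688 | 0.398 |

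For the default parameters of [1], namely $p=0.5$ and $B=2$, every ratio $\eta\le1$ is safe on every network. At a higher price or capacity, the transition falls inside the CP's decision range.

## VII. Conclusion

We have determined when the uniqueness theorem of Crowd-MECS extends to all networks under uniformly random scheduling. The same boundary separates fast local learning from PPAD-hardness. With uncapped payments, storage affects the critical sensitivity only through the exchange number.

Some cases remain open. At the critical value itself we prove only uniqueness, and only for uniform types. For a fixed distribution that is not admissible, $\chi<4$ is sufficient but may not be necessary. Our hard networks use link weights of very different sizes, so geometric networks may have a higher threshold. Schedulers that retry a rejected request, and competition among CPs in Stage I, need separate analyses.

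## Appendix A: Proof of Proposition 1

Fix a content, and let primes denote values at $x'$. Exchanging the sums over $u$ and $v$ gives

$$\begin{aligned}\sum_vm_v(A_v-A'_v)(\ell_v-\ell'_v)&=\sum_um_u(n_u-n'_u)\Big(\frac{R_u}{n_u}-\frac{R'_u}{n'_u}\Big)\\&=\sum_um_u\Big(R_u+R'_u-R_u\frac{n'_u}{n_u}-R'_u\frac{n_u}{n'_u}\Big).\end{aligned}$$

The two subtracted terms sum to at least $2\sqrt{R_uR'_u}$. Multiply by $\rho_k$ and sum over contents. ∎

## Appendix B: Proof of Proposition 2

By (6), $R$ is continuous on $X$, so $F$ has a fixed point $x^*$. Write $A_v=\nabla U_v$ and $A^*=A(x^*)$, and define

$$E=\|x-x^*\|^2,\qquad Q=\langle A(x)-A^*,x-x^*\rangle,$$

$$D=\sum_vm_v\big[U_v(x_v)-U_v(x_v^*)\big]-\langle A^*,x-x^*\rangle .$$

Convexity and smoothness give $0\le D\le Q\le\Lambda E$ and the co-coercivity bound $\|A(x)-A^*\|^2\le\Lambda Q$. By (5) and (6),

$$\langle A(x)-A^*,F(x)-x\rangle\le(1-\kappa)Q-Q=-\kappa Q. \tag{13}$$

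Since $R\le1$, (6) also gives $\|R(x)-R(x^*)\|^2\le4Q/\min_k\rho_k$. Formula (2) is Lipschitz in $(A,R)$ when $A\ge\alpha$, with a constant determined by $\alpha$, the degree and the mass ratio. Hence $\|F(x)-x^*\|^2\le C_1Q$ for a constant $C_1$ of the stated kind.

After one step of (4) with $h\le1$, convexity of the squared norm and smoothness of the $U_v$ give

$$E^+\le(1-h)E+hC_1Q,\qquad D^+\le D-h\kappa Q+\Lambda h^2(C_1Q+E).$$

Take $\mu=\kappa/(4C_1)$ and $h\le h_0=\min\{1,\mu/(2\Lambda)\}$. Then

$$D^++\mu E^+\le D-\tfrac12h\kappa Q+(1-\tfrac12h)\mu E\le(1-\tfrac12\kappa h)(D+\mu E).$$

As $\mu E\le D+\mu E\le(\Lambda+\mu)E$, this proves the first bound in (7), and with it uniqueness.

For the second bound, (13) gives $\kappa Q\le\sqrt{\Lambda Q}\,\|F(x)-x\|$. Therefore

$$\|x-x^*\|\le\|F(x)-x\|+\sqrt{C_1Q}\le\big(1+\sqrt{C_1\Lambda}/\kappa\big)\|F(x)-x\|.\qquad∎$$

## Appendix C: Proof of Proposition 3

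**Step 1: From a wiring to a plain network.** Let the levels be $0,\dots,L-1$. Take a large integer $M$, and put $\phi_u=M^{\mathrm{level}(u)-L}$.

Give each location $u$ a *hub* $u^*$ of mass $M$. For one content, the hub has the common distribution. We then set $A^\circ=A(x^\circ)>0$, where $x^\circ$ is the unique solution of $x=\min\{\beta,\rho R(x)/A(x)\}$. In the model of Section V, the hub consists of seeds divided equally among the contents, and $A^\circ=1/K$.

Define symmetric weights by

$$\hat a_{uv}=\hat a_{vu}=\phi_ua_{uv}\ \ \text{for each link }u\to v,\qquad \hat a_{uu^*}=\hat a_{u^*u}=\frac{\phi_ub_u}{MA^\circ}.$$

Split every location, including hubs, into copies of mass $M^{-L-1}$, rounding their number up. Copies of different locations inherit the weights above. Copies of the same hub are joined with weight $1$. Distinct copies of any other location are not joined, and every copy has a self-link of weight $1$.

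Loads do not change when all masses are scaled together. So this is a plain network, and its degree is bounded independently of the wiring.

We claim that for large $M$ and small $\varepsilon'$, each of its $\varepsilon'$-equilibria, read at one copy per location, is an $\varepsilon$-equilibrium of the wiring. Below, bars denote averages over copies, and all error terms are uniform in the wiring and the thresholds. At any copy of $u$, the reachable agent mass $\hat n_u$ satisfies

$$\hat n_u/\phi_u=\sum_va_{uv}m_v\bar A_v+b_u\bar A_{u^*}/A^\circ+O(1/M). \tag{14}$$

Indeed, a reversed link has weight at most $\phi_u/M$, and the self-link contributes at most $M^{-L-1}\le\phi_u/M$.

Next we show that $\bar A_{u^*}=A^\circ+o(1)$ as $M\to\infty$ and $\varepsilon'\to0$. This is immediate for seeds. For one content, all copies of a hub have the same realized benefit $x$, and their forecasts lie within $\varepsilon'$ of it. The hub's own requesters give

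$$x\ge\min\{\beta,\rho(R(x)-o(1))/2\}.$$

Since $R(0)>0$, both $x$ and $\bar A_{u^*}$ are bounded away from zero. By (14), so is $\hat n_u/\phi_u$. Thus $u$ adds only $O(1/M)$ to the hub's load, and $x=\min\{\beta,\rho R(x)/A(x)\}+o(1)$. The minimum is nonincreasing in $x$, so $x=x^\circ+o(1)$.

It follows that the load at any copy of a blueprint location $v$ is

$$\sum_u\frac{a_{uv}m_u\bar R_u}{b_u+\sum_{v'}a_{uv'}m_{v'}\bar A_{v'}}+o(1),$$

because reversed links, the self-link and the hub each contribute $O(1/M)$. All copies of $v$ therefore have the same forecast up to $o(1)$. The responses are Lipschitz, so the averages may be replaced by the values at one copy. This proves the claim. The estimates are unchanged if the finitely many weights are rounded to rationals with relative error $O(1/M)$.

**Step 2: Hardness.** A Pure-Circuit instance consists of nodes and gates, with each node the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to these rules:

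- NOT negates its input whenever the input is $0$ or $1$.
- NAND outputs $0$ if both inputs are $1$, and outputs $1$ if either input is $0$.
- PURIFY has one input and two outputs. At least one output is $0$ or $1$, and both equal the input whenever it is $0$ or $1$.

Finding a solution is PPAD-complete, even if every node is the input of exactly one gate [8, Corollary 2.3].

Implement NOT and NAND by one cell with $\theta=0.7$. Implement PURIFY by two cells with thresholds $0.3$ and $0.7$, each followed by a NOT. Each output is then read by at most two sources.

Use any decoding that reads $1$ whenever $y\ge0.9$ and only if $y\ge0.8$, and reads $0$ whenever $y\le0.1$ and only if $y\le0.2$. All other signals are read as $\bot$. This needs only constant precision.

If both inputs of a NAND read $1$, then $\bar y\ge0.8$. If one reads $0$, then $\bar y\le0.6$. So (9) enforces NAND, and likewise NOT. For PURIFY, an input read as a bit is at least $0.1$ away from both thresholds, on the same side. Any input is at least $0.1$ away from one of them. Hence every $\varepsilon'$-equilibrium decodes to a solution.

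**Step 3: Multiplicity.** Follow a cell of threshold $\theta$ by a NOT, and feed the resulting signal $y$ back to the first cell. Realize this wiring as in Step 1, without rounding the weights. Every equilibrium satisfies

$$y\ge\theta+0.1\Rightarrow y\ge0.9,\qquad y\le\theta-0.1\Rightarrow y\le0.1 .$$

Suppose the equilibrium were unique for every $\theta$. By compactness and the joint continuity of $T$, the signal $y(\theta)$ would be continuous. Since $y(-Y-1)\ge0.9$ and $y(2)\le0.1$, there would be $\theta_1<\theta_2$ with $y(\theta_1)=0.8$ and $y(\theta_2)=0.2$. The implications force $\theta_1>0.7$ and $\theta_2<0.3$, a contradiction.

So some fixed plain network has at least two equilibria. Disjoint copies of it have $2^{\Omega(N)}$. ∎

## Appendix D: Proof of Proposition 4

Let $G$ be the distribution function of $c$, and let $q=\Pr[w>p+s]$. Then

$$R=q(1-G),\qquad A(x)=\mathbb E\,G\big(x-(p+s-w)_+\big).$$

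On $[0,\bar c]$, the function $A$ is convex with $A(0)=0$, and $R$ has slope at most $-qg(0)<0$.

**Step 1: An operating point.** There is a point $x_0\in(0,\min\{\beta,\bar c\})$ at which $A$ and $R$ are differentiable and

$$\frac{\rho R'^2}{RA'}>4,\qquad \frac{x_0|R'|}{R}>2. \tag{15}$$

If $\bar c\le\beta$, both ratios tend to infinity as $x_0\uparrow\bar c$. Otherwise, $\chi>4$ supplies a point $x_0<\beta$ satisfying the first inequality. There $\rho|R'|/R>4$, because $A'\ge|R'|$. Since $g$ is nondecreasing, $R\ge|R'|(\bar c-x_0)$. Hence $x_0>\bar c-\rho/4>3\rho/4$, using $\bar c>\beta\ge\rho$. The second inequality follows.

**Step 2: The amplifier.** Fix $b>0$, and put $H(x)=x(A(x)+b)$. A *stage of ratio $\mu$* is a pair $u\to v$ in which $m_u=\mu m_v$, $b_u=bm_v$, and the only link out of $u$ goes to $v$ with weight $1$. If $v$ receives no other requests, its equilibrium equation is

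$$\Psi_v=\min\Big\{\beta,\frac{\rho\mu R(\Psi_u)}{A(\Psi_v)+b}\Big\}. \tag{16}$$

Its solution is $\Psi_v=f_\mu(\Psi_u)$, where $f_\mu(x)=\min\{\beta,H^{-1}(\rho\mu R(x))\}$ is nonincreasing and Lipschitz. The right side of (16) is nonincreasing in $\Psi_v$. So an additive error in (16) moves the solution in the same direction, by at most the same amount.

The ratio $\lambda=H(x_0)/(\rho R(x_0))$ makes $x_0$ a fixed point of $f_\lambda$. The derivative there is $-\gamma$, where $\gamma=H|R'|/(RH')$ at $x_0$. Convexity gives $x_0A'(x_0)-A(x_0)\ge0$. When $b$ equals this number, $H=x_0^2A'$ and $H'=2x_0A'$, so (15) gives

$$\gamma=\frac{x_0|R'|}{2R}>1,\qquad \frac{\gamma^2}{\lambda}=\frac{\rho R'^2}{4RA'}>1 .$$

Fix $b>0$ close enough to this number that both inequalities persist, and choose

$$\max\{1,\sqrt\lambda\}<\Gamma<\gamma_1<\gamma .$$

Take $\tau>0$ such that $[x_0-\tau,x_0+\tau]\subset(0,\min\{\beta,\bar c\})$ and $|f_\lambda(x)-x_0|\ge\gamma_1|x-x_0|$ on this interval. By monotonicity, for even $J$ and every $x\in[0,\beta]$, the iterate $f_\lambda^J(x)$ lies on the same side of $x_0$ as $x$, and

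$$|f_\lambda^J(x)-x_0|\ge\min\{\tau,\gamma_1^J|x-x_0|\}. \tag{17}$$

**Step 3: The output.** Let $x_1\in(0,\beta]$ be the least point with $A(x_1)=A(\beta)$, and put $\mu_o=H(x_1)/(\rho R(x_0))$. Then $f_{\mu_o}(x_0)=x_1$, and $x_2:=f_{\mu_o}(x_0+\tau)<x_1$. Define

$$\omega=\frac{x_1-x_2}{4\rho},\qquad A_-=A\Big(\frac{x_1+x_2}2\Big),\qquad W=A(\beta)-A_->0 .$$

The signal is $y=(A(\Psi_o)-A_-)/W$, so $Y=A_-/W$.

**Step 4: The cell.** Let $J$ be large and even. Put

$$\xi=\Gamma^{-J},\qquad x_3=\frac{\rho\omega q\xi}{3},\qquad \mu_r=\frac{H(x_0)}{\rho R(x_3)} .$$

The cell is the chain

$$t\to r\to v_0\to v_1\to\dots\to v_J\to o,$$

with levels in this order. Its parts are as follows.

- The output $o$ has mass $1$ and cloud weight $1$.
- The pairs $r\to v_0$, $v_j\to v_{j+1}$ and $v_J\to o$ are stages of ratios $\mu_r$, $\lambda$ and $\mu_o$. Thus $m_r=\mu_r\lambda^J\mu_o=O(\lambda^J)$.
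- The source $t$ has mass $\omega$, a link of weight $\xi$ to $r$, and cloud weight $3-A_--\theta W\in[1,4]$.

Consider first an exact equilibrium of a wiring. The source receives no requests, so its requester fraction is $R(0)=q$. For large $J$,

$$\Psi_r=\frac{\rho\omega q\xi}{n_t},\qquad n_t=3+W(\bar y-\theta)+\xi m_rA(\Psi_r)\ge1 .$$

Since $A(\Psi_r)=O(\xi)$, the last term of $n_t$ is $O(\xi^2\lambda^J)$. It tends to zero because $\Gamma^2>\lambda$.

If $\bar y\ge\theta+0.1$, then $\Psi_r\le x_3-\Omega(\xi)$. We have $f_{\mu_r}(x_3)=x_0$, the slope of $R$ is bounded away from zero, and $H$ is locally Lipschitz. Hence $\Psi_{v_0}\ge x_0+\Omega(\xi)$. Since $\gamma_1>\Gamma$, (17) gives $\Psi_{v_J}\ge x_0+\tau$ for large $J$. If instead $\bar y\le\theta-0.1$, the same argument gives $\Psi_{v_J}\le x_0-\tau$.

The sources that read $o$ add between $0$ and $2\rho\omega=(x_1-x_2)/2$ to its benefit. In the first case, therefore, $\Psi_o\le(x_1+x_2)/2$ and $y\le0$. In the second case, $\Psi_o\ge x_1$ and $y=1$.

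Now fix $J$. In an $\varepsilon$-equilibrium, each of these finitely many equations holds up to $O(\varepsilon)$, and all the maps are Lipschitz. So (9) holds for small $\varepsilon$, uniformly in $\theta$. ∎

## Appendix E: Proofs of Theorems 1 and 2

**Theorem 1.** Part (b) follows from Propositions 3 and 4.

For (a), extend $A_v$ and $R_v$ as constants outside $[0,\beta]$, which leaves $F$ unchanged. Each $A_v$ is nondecreasing and Lipschitz, so it is the derivative of a convex function. For $x'<x$, the Cauchy–Schwarz inequality gives

$$\rho\Big(\sqrt{R_v(x)}-\sqrt{R_v(x')}\Big)^2\le(x-x')\int_{x'}^x\frac{\rho R_v'^2}{4R_v}\le\frac\chi4(x-x')\big(A_v(x)-A_v(x')\big). \tag{18}$$

This is (6) with $\kappa=1-\chi/4$.

The self-link gives $F_v\ge\rho m_vR_v(\beta)/\sum_{u}a_{vu}m_{u}>0$. Choose $\underline x>0$ below all these bounds and below all initial forecasts. For $x\ge\underline x$, every $A_v$ is bounded away from zero, so $F$ is bounded. A large enough box $[\underline x,\overline x]^N$ is thus invariant and contains $x(0)$ and all fixed points. Proposition 2 applies. ∎

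**Theorem 2.** Uniform types are admissible. With $q=1-p-s$, for $0<x<1$ we have

$$R(x)=q(1-x),\qquad A'(x)=\min\{q+x,1\}.$$

For $x\le1-q$, the ratio in (8) is $\rho q/((1-x)(q+x))\le\rho<1$. For $1-q\le x<1$, it is $\rho q/(1-x)$, which is strictly increasing. For $\beta\ge1$ we have $\chi=\infty$. Hence $\chi-4$ has the sign of $\rho q-4(1-\rho B)$, which is the sign of $\eta-\eta_c$.

Theorem 1 now gives (c) and the stability in (b). With bounded degree and unit masses, the box and the constants in (7) do not depend on the network, and $\|x(0)-x^*\|^2=O(N)$. Also,

$$\|T(\Psi(t))-\Psi(t)\|_\infty\le\|F(x(t))-x(t)\|=O(\|x(t)-x^*\|).$$

This gives the bound on the number of rounds.

For (a), only $\eta=\eta_c$ remains. The ratio in (8) is then strictly below $4$ on $(0,\beta)$. So (18), with $\chi=4$, is strict whenever the two capped benefits differ. Suppose fixed points $x,x'$ gave different equilibria, and let $Q=\langle A(x)-A(x'),x-x'\rangle$. Then (5) and (18) would yield $Q<Q$. ∎

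## Appendix F: Proof of Theorem 3

**Part (a).** Fix a location. The response $A$ is a continuous selection of subgradients of the EDs' expected optimal payoff, normalized to vanish at $0$, plus a linear term for the seeds. It is therefore the gradient of a convex function. The seeds bound $A$ below and $F$ above, so every large box $[0,\overline x]^{NK}$ is invariant. It remains to prove (6) with $\kappa=1-\sigma d/4$.

For one ED, the map $x\mapsto\mathbf 1_{S(x)}$ is constant on the full-dimensional cones of a translate of the normal fan of her storage polytope. Infinite costs restrict her to a face, which creates no new edges. An edge with difference vector $e\in\{0,\pm1\}^K$ corresponds to a wall with normal $e$, across which the map jumps by $e$. The wall's contribution to the distributional Jacobian is $ee^\top/|e|$ times its surface measure.

Average $A(x+z)$ and $R(x+z)$ over a smooth density of $z$, supported in a small cube in $\mathbb R^K_+$. This preserves (11). Integrating the wall contributions over types, the smoothed responses satisfy

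$$DA=\sum_e\nu_e\,ee^\top,\qquad \nabla R_k=-\sum_e\nu_{ek}\,e_k\,e,\qquad 0\le\nu_{ek}\le\nu_e . \tag{19}$$

Here $\nu_{ek}(x)$ counts only EDs with $w_k>p_k+s$. The sums run over edge vectors up to sign, each with at most $d$ nonzero entries.

Condition (11) says that $\rho_k\sum_e\nu_{ek}e_k^2\le\sigma R_k$. For any direction $\xi$, the Cauchy–Schwarz inequality gives

$$\rho_k(\nabla R_k\cdot\xi)^2\le\sigma R_k\sum_e\nu_ee_k^2(e\cdot\xi)^2 .$$

Thus, for every $\iota>0$,

$$\sum_k\rho_k\big(\nabla\sqrt{R_k+\iota}\cdot\xi\big)^2\le\frac{\sigma d}4\,\xi^\top DA\,\xi .$$

Take $\xi=x-x'$, integrate along the segment from $x'$ to $x$, and apply Cauchy–Schwarz on the left. Letting $\iota$ and the cube shrink to zero proves (6).

**Part (b).** By Proposition 3, it suffices to build cells. Measure money so that the margin is $1$. We describe populations by their masses, and write $\operatorname{sat}$ for truncation to $[-1,1]$.

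Choose an edge $S^-,S^+$ whose vector $e=\mathbf 1_{S^+}-\mathbf 1_{S^-}$ has $d=d(\mathcal F)$ nonzero entries. Fix $\gamma\in(4,\sigma_0d)$.

*Switching locations.* Such a location has a reference vector $\Psi^\circ>0$ and a mass $2\delta$ of flexible EDs. These have $w_k>p_k+s$ for all $k$, and cost vector

$$c=\Psi^\circ-\zeta+(\delta/\gamma)\,Ze .$$

Here $Z$ is uniform on $[-1,1]$. Independently, $\zeta$ is uniform on a closed $(K-1)$-dimensional ball in the relative interior of the edge's normal cone, which lies in $e^\perp$. For $K=1$, take $\zeta=0$. The ball does not depend on $\delta$, and is close enough to the origin to keep costs positive.

For small $\delta$ and $\Psi=\Psi^\circ+O(\delta)$, every flexible ED chooses $S^+$ or $S^-$. The fraction choosing $S^+$ is $(1+z)/2$, where

$$z=\operatorname{sat}\Big(\frac{\gamma\,e\cdot(\Psi-\Psi^\circ)}{\delta d}\Big). \tag{20}$$

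Add seeds, and permanent requesters with infinite costs, so that content $k$ has agent mass $1+\delta e_kz$ and requester mass $1-\delta e_kz$.

We check (11) at all benefit vectors. In (19), the coefficient of an edge vector $e'$ is at most $2\delta$ times the maximum density of $e'\cdot c$. For $e'=\pm e$, this bound is $\gamma/d$. For any other $e'$ it is $O(\delta)$, because $e'\cdot\zeta$ has a bounded density. Each requester mass is at least $1-2\delta$. So the responses are Lipschitz, and for small $\delta$,

$$\sigma\le\frac{\gamma/d+O(\delta)}{1-2\delta}\le\sigma_0 .$$

*The cell.* Use a chain $t\to v_0\to\dots\to v_J=o$, with all link weights and cloud weights equal to $1$. The $v_j$ are switching locations, with states $z_j$. The source has seeds and a mass $\omega$ of permanent requesters for each content. The signal is $y=(1+z_J)/2$, so $Y=0$.

Let each $\Psi^\circ$ be the benefit vector obtained when all states are zero. At $v_0$, subtract $\omega\delta(2\theta-1)e/9$ from it. The flexible mass is $O(\delta)$, so (20) applies in every $\varepsilon$-equilibrium with $\varepsilon\le\delta^2$.

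The load that $v_j$ sends to $v_{j+1}$ for content $k$ is

$$\frac{1-\delta e_kz_j}{2+\delta e_kz_{j+1}}=\frac12-\delta e_k\Big(\frac{z_j}2+\frac{z_{j+1}}4\Big)+O(\delta^2).$$

For $a\ge0$, the equation $z=\operatorname{sat}(u-az)$ has the unique solution $\operatorname{sat}(u/(1+a))$. Hence (20) gives

$$z_{j+1}=\operatorname{sat}(-g_1z_j)+O(\delta),\qquad g_1=\frac{2\gamma}{4+\gamma}>1 .$$

At the output, the sources reading it add a further error $O(\omega)$.

The load at $v_0$ is $\omega/(3+\delta e_k(2\bar y-1+z_0))$. The same calculation gives

$$z_0=\operatorname{sat}\big(-2g_0(\bar y-\theta)\big)+O(\delta),\qquad g_0=\frac{\gamma\omega}{9+\gamma\omega}.$$

Choose $\omega$ small, then an even $J\ge2$ with $g_1^Jg_0/5\ge1$, and then $\delta$ small. If $\bar y\ge\theta+0.1$, we get $z_J\le-0.8$. If $\bar y\le\theta-0.1$, we get $z_J\ge0.8$. This is (9). ∎

## Appendix G: Proof of Theorem 4

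We again build cells, with margin $1$ and a small $\xi>0$. There are three locations $u_1,u_2,o$ at level $1$. Each has a unit mass of seeds per content and a unit mass of flexible EDs. The flexible EDs have $w_k=p_k+s$, so they never request. All requester masses are then constant, and $\sigma=0$.

The flexible EDs' costs $(c_1,c_2)$ are

$$(\xi/4,\ \infty)\ \text{at }u_1,\qquad (0,\ B-0.4\xi^3)\ \text{at }u_2,\qquad (B-0.4\xi,\ 0)\ \text{at }o .$$

To each finite cost we add independent uniform noise on $[0,\xi^4]$, which makes the responses Lipschitz. Let $y_1,y_2,y$ be the fractions of flexible EDs caching content 1 at $u_1,u_2,o$. The signal is $y$.

Level $0$ has five locations with the following permanent requesters. Their own seeds receive no requests. The first location is the source.

| Content | Requester mass | Links (weight) |
|---|---|---|
| 1 | $1$ | two outputs ($1/2$ each), $u_1$ ($\xi$) |
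| 1 | $\xi^2$ | $u_1$ ($1$), $u_2$ ($\xi$) |
| 2 | $1$ | $u_2$ ($1$), $o$ ($\xi$) |
| 2 | $3B$ | $u_2$ ($1$) |
| 1 | $3B$ | $o$ ($1$) |

The source has cloud weight $3-\theta$, and all other cloud weights are $1$.

The last two rows hold the realized benefit at $B$ for content 2 at $u_2$ and for content 1 at $o$, whatever else happens. In a $\xi^4$-equilibrium, the other relevant benefits are

$$\Psi_{u_1,1}=\frac{\xi}{4+\bar y-\theta}+O(\xi^2),\quad \Psi_{u_2,1}=\frac{\xi^3}{2+y_1}+O(\xi^4),\quad \Psi_{o,2}=\frac{\xi}{3-y_2}+O(\xi^2).$$

Compare net gains, using $1/3<0.4<1/2$. For small $\xi$, the condition $\bar y\ge\theta+0.1$ gives $y_1=0$, then $y_2=1$, then $y=0$. The condition $\bar y\le\theta-0.1$ gives $y_1=1$, then $y_2=0$, then $y=1$. So (9) holds, and Proposition 3 applies. ∎

## Appendix H: Proof of Proposition 5

One box and one set of constants in Proposition 2 serve all $\eta\in I$. On this box, changing $\eta$ to $\eta'$ changes each coordinate of $F$ by $O(|\eta-\eta'|)$. The second bound in (7) then gives

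$$\|x^*(\eta)-x^*(\eta')\|=O(\sqrt N\,|\eta-\eta'|).$$

Each summand of (12) is Lipschitz in $(x_v,\eta)$. By Cauchy–Schwarz, $\mathcal V/N$ is uniformly Lipschitz on $I$.

Evaluate it on a grid of $O(1/\varepsilon)$ ratios, and return the best. Each evaluation takes $O(\log(N/\varepsilon))$ rounds of (4), and each round takes $O(N)$ operations. ∎
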